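# Hardness of multiple instance margin maximization via centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the decision version of margin maximization for multiple instance data is $\mathcal{NP}$-complete for every fixed bag size $r\geqslant 2$, when the dimension is part of the input. Kundakcioglu, Seref and Pardalos obtained this result from PARTITION, and used a second reduction to obtain strong $\mathcal{NP}$-completeness for $r\geqslant 3$. A single reduction from 3SAT gives both results, and extends the second to $r=2$. Each variable becomes a positive bag of two points, and each clause becomes a negative point at the centroid of its literals. The reduction rests on one fact: affine functions preserve averages. It also shows that, for any fixed penalty, the 2-norm soft margin objective is $\mathcal{NP}$-hard to approximate within any constant factor.

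*Keywords:* Multiple instance learning; Support vector machines; Computational complexity; Satisfiability

## 1. Introduction

In multiple instance learning (MIL), labels are attached to *bags* of instances rather than to the instances themselves. A negative label says that the whole bag is negative. A positive label says only that the bag has some positive member. The model comes from drug activity prediction [4], where a bag lists the shapes that one molecule can take. A learner must therefore choose a representative of each positive bag while it searches for a classifier.

Support vector machines are adapted to this setting in [1], which leads to mixed integer quadratic programs. The complexity of such a program is studied by Kundakcioglu, Seref and Pardalos [9]. Their main theorem [9, Theorem 2.1] states that its decision version, MILD, is $\mathcal{NP}$-complete for bags of size at least 2. The proof reduces from PARTITION, using five families of patterns in a space whose dimension is doubled by dummy features. An estimate on the norm of the weight vector then forces the offset to be $0$ and every weight to be $\pm1$. Strong $\mathcal{NP}$-completeness for bags of size at least 3 is proved separately, by applying the same devices to 3SAT [9, Theorem 2.3].

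The existence of a consistent hyperplane, with no margin requirement, is shown to be $\mathcal{NP}$-complete by Diochnos, Sloan and Turán [3]. Related limitations of multiple instance support vector machines are examined in [5]. The shortest argument we know for bags of size 3, which we recall from [3], labels the origin negative and turns each clause into a positive bag of signed unit vectors. It does not give the main theorem of [9], because with bags of size 2 it encodes only 2SAT.

In this paper, the clauses are encoded by *negative* patterns, so the length of a clause no longer determines the size of a bag. The reduction has two families of patterns, no dummy features, and no step that forces the values of the weights or the offset. It is about as short as the argument for size 3 just described, and it replaces both reductions of [9].

Two ingredients are borrowed. A positive bag of two opposite coordinate vectors is already used for each variable in [9]. Ruling out a combination of choices by a point of the opposite label is familiar from hardness proofs for separation by two hyperplanes [2,10]; see in particular the constraint points of [7].

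Section 2 states the problem, proves the theorem, and derives the consequence for soft margins. Section 3 contains concluding remarks.

## 2. Maximum margin classification of labeled bags

We first recall the optimization problem of [9] and then turn to its complexity.

### 2.1. Problem formulation

The data are patterns $\mathbf{x}_1,\ldots,\mathbf{x}_n\in\mathbb{Q}^d$, index sets $I_1,\ldots,I_m$ that cover $\{1,\ldots,n\}$, and labels $y_1,\ldots,y_m\in\{1,-1\}$. Bag $j$ holds the patterns indexed by $I_j$, and its size is $|I_j|$. Let $I^+$ and $I^-$ be the unions of the index sets of the positive and the negative bags, respectively. For a hyperplane $(\psi,b)$, write

$$f(\mathbf{x})=\langle\psi,\mathbf{x}\rangle+b .$$

The 2-norm soft margin problem, formulation (4) of [9], is

$$\min_{\psi,b,\xi,\eta}\quad \frac12\|\psi\|^2+\frac C2\sum_{i=1}^n\xi_i^2 \tag{1a}$$

$$\text{s.t.}\quad f(\mathbf{x}_i)\geqslant 1-\xi_i-M(1-\eta_i),\quad \eta_i\in\{0,1\},\qquad i\in I^+, \tag{1b}$$

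$$f(\mathbf{x}_i)\leqslant -1+\xi_i,\qquad i\in I^-, \tag{1c}$$

$$\sum_{i\in I_j}\eta_i\geqslant 1,\qquad j\colon y_j=1. \tag{1d}$$

Here $C>0$ is the penalty on the slacks $\xi_i$, and $\eta_i=1$ marks a selected pattern. The large constant $M$ relaxes the constraints of the unselected patterns.

### 2.2. Complexity of the decision and optimization problems

The decision problem of [9] allows no slack and bounds the norm of $\psi$.

**Multiple Instance Learning Decision (MILD) problem.** For data as above, decide whether some hyperplane $(\psi,b)$ with $\frac12\|\psi\|^2\leqslant n$ satisfies

$$f(\mathbf{x})\geqslant 1\quad\text{for at least one pattern }\mathbf{x}\text{ of each positive bag}, \tag{2a}$$

$$f(\mathbf{x})\leqslant -1\quad\text{for every pattern }\mathbf{x}\text{ of each negative bag}. \tag{2b}$$

We use two standard results. First, 3SAT is $\mathcal{NP}$-complete [6]. Its input is a set of clauses, each with three literals on distinct variables, and it asks whether some truth assignment gives every clause a true literal. Second, for a convex quadratic program with rational data, feasibility can be decided and the exact optimal value computed in polynomial time [8]. The second result plays no part in the hardness argument.

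**Theorem 2.1.** *For every fixed $r\geqslant2$, MILD is strongly $\mathcal{NP}$-complete for bags of size at most $r$, and also for bags of size exactly $r$. This holds even when all coordinates are integers of absolute value at most 3.*

**Proof.** MILD is in $\mathcal{NP}$: once a pattern is guessed from each positive bag, minimizing $\frac12\|\psi\|^2$ subject to (2) is a convex quadratic program.

Consider a 3SAT formula on variables $u_1,\ldots,u_d$. Represent its literals by the points $\mathbf{p}(u_i)=3\mathbf{e}_i$ and $\mathbf{p}(\bar u_i)=-3\mathbf{e}_i$, where $\mathbf{e}_1,\ldots,\mathbf{e}_d$ is the standard basis of $\mathbb{R}^d$. Form the following bags.

(i) For each variable $u_i$, a positive bag $\{\mathbf{p}(u_i),\mathbf{p}(\bar u_i)\}$.

(ii) For each clause $c$, a negative bag holding the centroid $\mathbf{z}_c=\frac13\sum_{\ell\in c}\mathbf{p}(\ell)$.

If size exactly $r$ is required, fill each bag with copies of one of its own patterns, which leaves (2) unchanged. The construction takes polynomial time, its coordinates are integers in $[-3,3]$, and $n\geqslant 2d$. Since $f$ is affine, every hyperplane satisfies

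$$f(\mathbf{z}_c)=\frac13\sum_{\ell\in c}f\big(\mathbf{p}(\ell)\big). \tag{3}$$

Suppose that the formula has a satisfying assignment. Take $b=-2$, and take $\psi_i=-1$ if $u_i$ is true and $\psi_i=1$ otherwise. Then $f(\mathbf{p}(\ell))$ equals $1$ for a false literal $\ell$ and $-5$ for a true one. Every variable has a false literal, so (2a) holds. Every clause has a true literal, so (3) gives $f(\mathbf{z}_c)\leqslant(1+1-5)/3=-1$, which is (2b). Finally, $\frac12\|\psi\|^2=d/2\leqslant n$.

Conversely, suppose that a hyperplane satisfies (2). From each positive bag choose one pattern with $f\geqslant1$, and make its literal false and the opposite literal true. This defines a truth assignment. A clause $c$ with three false literals would have $f(\mathbf{z}_c)\geqslant1$ by (3), contrary to (2b). Hence the assignment satisfies the formula. □

Theorem 2.1 contains Theorems 2.1 and 2.3 of [9]. The next two remarks show that the hardness does not depend on the conventions in the definition of MILD.

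**Remark 2.2.** The converse direction does not use the norm of $\psi$. The bound $n$ may therefore be replaced by any bound of at least $d/2$, or dropped. In particular, it may be the number of patterns, as in the definition in [9], or the number of variables, as in the 3SAT reduction there.

**Remark 2.3.** Bags of size exactly $r$ can also be obtained with all patterns distinct. Add the points $(k/r)\mathbf{e}_i$, $1\leqslant k\leqslant r-2$, to the bag of $u_i$. Add the points $(k/r)\mathbf{z}_c$, $1\leqslant k\leqslant r-1$, to the bag of $c$. The former lie between $-3\mathbf{e}_i$ and $3\mathbf{e}_i$, so they leave (2a) unchanged. The latter lie between $\mathbf{0}$ and $\mathbf{z}_c$, so they satisfy (2b) for the hyperplane constructed in the proof, which has $f(\mathbf{0})=-2$. Multiplying all patterns by $r$ and dividing $\psi$ by $r$ restores integer coordinates, now bounded by $3r$.

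The same identity handles the slacks in formulation (1). The case $\rho=1$ of the following statement contains Corollaries 2.2 and 2.4 of [9].

**Corollary 2.4.** *Fix an integer $r\geqslant2$ and rational numbers $C>0$, $M\geqslant6$ and $\rho\geqslant1$. For bags of size $r$, it is strongly $\mathcal{NP}$-hard to approximate the optimal value of formulation (1) within a factor of $\rho$.*

**Proof.** Take the bags from the proof of Theorem 2.1 and multiply every pattern by $t=\lceil\rho d/C\rceil+1$. The coordinates are integers of magnitude $O(d)$, and (3) holds for the scaled patterns.

If the formula is satisfiable, use the hyperplane $(\psi/t,-2)$, with $\psi$ as in that proof. Set $\xi=0$ and select exactly the patterns of the false literals. The values of $f$ on the patterns are as before, and the unselected patterns satisfy (1b) because $-5\geqslant1-M$. Thus the optimal value is at most $d/(2t^2)<C/(2\rho)$.

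If the formula is unsatisfiable, consider any feasible solution of (1). Choose one selected pattern from each positive bag and make its literal false. Under the resulting assignment, some clause has three false literals. If all slacks were smaller than $1$, then $f$ would be positive at these three patterns by (1b) and negative at their centroid by (1c), contrary to (3). So some $\xi_i\geqslant1$, and the objective is at least $C/2$.

Consequently, a number between the optimal value and $\rho$ times that value is less than $C/2$ exactly when the formula is satisfiable. □

The two bounds in this proof do not depend on $M\geqslant 6$. They remain valid if $M$ grows with the instance, or if the constraints of the unselected patterns are deleted.

## 3. Concluding remarks

The hardness of multiple instance margin maximization follows from the fact that a halfspace containing three points also contains their centroid. In the instances built here, the difficulty lies in choosing representatives that can be separated from the negative patterns at all. This is why no analysis of the optimal hyperplane is needed.

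The bag size in Theorem 2.1 cannot be lowered unless $\mathcal{P}=\mathcal{NP}$, since MILD reduces to one convex quadratic program when every positive bag has a single pattern. As in [9], the dimension grows with the input, and we make no hardness claim for a fixed number of features.
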